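\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{itemsep=-0.5pt,topsep=.6ex,leftmargin=5ex}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\title{How Many Blocks Does the Relative Interior Rule Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

Block-coordinate minimization improves a feasible point by solving the
problem exactly over one group of variables at a time. If the
objective is convex and smooth up to a separable term, a point that no
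block can improve is optimal~\cite{Tseng}. Without such structure, the
method can stall far from the optimum.

Werner and Pr\r{u}\v{s}a~\cite{WP} (see also~\cite{WPD}) studied the
method with arbitrary subspaces in place of blocks. They showed that
the best way to avoid stalling is to choose each iterate from the
relative interior of the set of block minimizers, and that enlarging
the subspaces or adding new ones can only remove local minima. Later
work keeps the blocks fixed and asks which linear programs the rule
solves~\cite{DW} or whether the iterates converge~\cite{VW}. We fix
the problem instead, and let the blocks be tailored to it. {\em How
many subspaces of a given dimension are needed so that the rule can
stall only at nearly optimal points?}

We show that the answer has a threshold. Let the problem have $d$
variables, let each subspace have dimension $d-r$, and let $\eps$ be
the relative accuracy. If $r$ is below a small multiple of $\sqrt d$,
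then $O(r\log(1/\eps))$ subspaces suffice for every convex problem. If
$r$ is above a large multiple of $\sqrt d$, then the worst-case number
is $2^{\Theta(r)}\log(1/\eps)$, already for linear programs. In
particular, exponentially many blocks can be necessary even if each of
them spans $99\%$ of the dimensions.

The closest earlier results known to us concern illumination of convex
bodies, which corresponds to looking at a single sublevel set; see the
survey~\cite{BK}. The number of light directions that a body needs is
$2^{d+O(\log d)}$ in the worst case~\cite{Gorodzha}, and it can be
exponential even for bodies close to a ball~\cite{Naszodi}. Bezdek
introduced illumination by $l$-dimensional subspaces
\cite[\S3.1]{BK}. The exponential lower bounds recorded there come
from the cube and disappear at $l=\lfloor d/2\rfloor$, where two
subspaces illuminate the cube. Our results show that the change from
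exponential to polynomial happens much later, at $l=d-\Theta(\sqrt d)$.

\section{Main Results}
\label{sec:main}

A {\em convex body\/} is a compact convex set with non-empty interior.
By a {\em problem\/} in~$\R^d$ we mean a convex body $X\subseteq\R^d$
with a continuous convex function $f\colon X\to\R$. As in~\cite{WP},
$M(Y,f)$ is the set of minimizers of~$f$ on $Y\subseteq X$, and $\ri$
stands for relative interior. Given a finite set~$\I$ of subspaces
of~$\R^d$, the relative interior rule generates points
\begin{equation}
x_{n+1}\in\ri M(X\cap(x_n+I_n),f), \qquad I_n\in\I .
\label{eq:rule}
\end{equation}
With respect to~$\I$, a point $x\in X$ is
\begin{itemize}
\item a {\em local minimum\/} if $x\in M(X\cap(x+I),f)$ for all $I\in\I$,
\item an {\em interior local minimum\/} if $x\in\ri M(X\cap(x+I),f)$ for all $I\in\I$,
\item a {\em strict local minimum\/} if $\{x\}=M(X\cap(x+I),f)$ for all $I\in\I$.
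\end{itemize}
Each property implies the preceding one. The first two notions are
from~\cite{WP}. It is proved there that if a
sequence~\eqref{eq:rule} uses each subspace infinitely often and never
decreases the objective, then it reaches an interior local minimum.

Throughout, $1\le r<d$ are integers, $0<\eps\le\frac12$, and
$L=\lceil\log_2(1/\eps)\rceil$. A point~$x$ is {\em $\eps$-optimal\/} if
\[
f(x)-\min_X f\le\eps\,\bigl(\max_X f-\min_X f\bigr).
\]
We call~$\I$ {\em $\eps$-sufficient\/} if every interior local minimum
is $\eps$-optimal. Let $N(d,r,\eps)$ be the least number~$N$ such that
every problem in~$\R^d$ has an $\eps$-sufficient set of at most~$N$
subspaces of codimension~$r$. We prove the following, where $c,C>0$
are absolute constants:
\begin{itemize}
\item For all~$r$ we have $N(d,r,\eps)\le10^{r+1}L$ (Theorem~\ref{th:upper}).
\item If $r\le\sqrt d/80$ then $N(d,r,\eps)\le32rL$ (Theorem~\ref{th:small}).
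\item If $r\ge C\sqrt d$ then $N(d,r,\eps)\ge2^{cr}L$
(Corollary~\ref{th:large}). This remains true for linear programs
(\S\ref{sec:linear}).
\end{itemize}
The upper bounds make all local minima $\eps$-optimal, while the lower
bound produces strict local minima. So the bounds hold for every way
of choosing block minimizers.

For an individual problem, the choice can matter a great deal. Let
$X=[-1,1]^d$ and $f(x)=\max_i|x_i|$. A vertex $x\in\{-1,1\}^d$ can be
improved along a line only if the line is spanned by a vector with
sign pattern~$x$. Hence $2^{d-1}$ lines are needed to remove all
non-optimal local minima. For the relative interior rule, the $d$
coordinate axes are enough. Indeed, if $|x_i|=f(x)>0$, then the
minimizers over the $i$th coordinate form an interval $[-\mu,\mu]$
with $\mu\le|x_i|$, and $x_i$ is not in its relative interior. The
lower bound says that this exponential saving is not available in
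general, however the subspaces are designed.

The problems behind the lower bound have very long descriptions. For
smaller blocks we show that this can be avoided: minimizing
$\|Ax\|_1$, where $A$ is a random sign matrix with $O(d)$ rows,
requires $2^{\Omega(d)}$ subspaces when their dimension is a small
multiple of~$d$ (Theorem~\ref{th:lad}).

We do not determine $N(d,r,\eps)$ for $\sqrt d/80<r<C\sqrt d$, and we
do not optimize constants. The upper bounds are existence results,
since the subspaces are built from the sublevel sets of~$f$. The lower
bounds exhibit points at which the method is stuck, and say nothing
about typical starting points.

We write $[m]=\{1,\ldots,m\}$, $\|\cdot\|$ for the Euclidean norm and
the induced operator norm, and $B$ for the Euclidean unit ball of the
space at hand. The subvector of~$x$ indexed by~$S$ is~$x_S$. We use
the standard fact that any subset of the unit ball of an
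$n$-dimensional normed space contains a $\delta$-net of size at most
$(1+2/\delta)^n$.

\section{Finitely Many Subspaces Suffice}
\label{sec:upper}

We begin with the easiest bound. Let $K\subseteq\R^d$ be a convex body
with $0\in K$. We say that $\I$ {\em halves\/}~$K$ if for every
$x\in K$ there is $I\in\I$ such that $x+I$ intersects $\frac12K$.

\begin{lemma}
\label{th:halving}
Suppose every convex body $K\subseteq\R^d$ with $0\in K$ is halved by
at most~$n$ subspaces of codimension~$r$. Then every problem
in~$\R^d$ has a set of at most $nL$ such subspaces for which every
local minimum is $\eps$-optimal.
\end{lemma}

\begin{proof}
If $f$ is constant, there is nothing to prove. Otherwise we may assume
that $0\in X$, $f(0)=\min_Xf=0$ and $\max_Xf=1$. For $0<t\le1$ let
$K_t=\{\,x\in X\mid f(x)\le t\,\}$. Convexity gives $tX\subseteq K_t$,
so $K_t$ is a convex body, and $\frac12K_t\subseteq K_{t/2}$. Let $\I$
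be the union of sets that halve~$K_t$ for $t=1,\frac12,\ldots,2^{1-L}$.
If $f(x)>\eps\ge2^{-L}$, then $t/2<f(x)\le t$ for one of these~$t$.
Some $x+I$ then intersects~$K_{t/2}$, so $x$ is not a local minimum.
\end{proof}

The proof also shows that if the subspace giving the greatest decrease
is used in every iteration, an $\eps$-optimal point is reached in at
most~$L$ iterations.

The next lemma is classical, and sharper bounds are known~\cite{RZ}.

\begin{lemma}
\label{th:cover}
Every convex body $K\subseteq\R^s$ can be covered by $10^s$ translates
of $\frac12K$.
\end{lemma}

\begin{proof}
The function $z\mapsto\vol(K\cap(2z-K))$ vanishes outside~$K$ and has
integral $2^{-s}(\vol K)^2$. So after translating~$K$, the set
$S=K\cap(-K)$ has $\vol S\ge2^{-s}\vol K$. Take a maximal family of
points $v_i\in K$ for which the sets $v_i+\frac14S$ are disjoint.
These sets lie in $\frac54K$, so there are at most $10^s$ of them. By
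maximality, the sets $v_i+\frac12S\subseteq v_i+\frac12K$ cover~$K$.
\end{proof}

\begin{theorem}
\label{th:upper}
Every convex body $K\subseteq\R^d$ with $0\in K$ is halved by at most
$10^{r+1}$ subspaces of codimension~$r$. Hence
$N(d,r,\eps)\le10^{r+1}L$.
\end{theorem}

\begin{proof}
Let $P\colon\R^d\to\R^{r+1}$ be a linear surjection. Cover $PK$ by at
most $10^{r+1}$ sets $v_i+\frac12PK$. Let $I_i$ be the preimage
under~$P$ of a line through $0$ and~$v_i$. It has codimension~$r$. For
$x\in K$ there are $i$ and $y\in\frac12K$ with $Px=v_i+Py$, hence
$y\in x+I_i$. Now apply Lemma~\ref{th:halving}.
\end{proof}

\section{Small Codimension}
\label{sec:small}

Theorem~\ref{th:upper} uses only one projection of~$K$. When $r$ is
small, there is room for many projections acting on disjoint groups of
coordinates, and every point of~$K$ is short in one of them. Suitable
coordinates come from the Dvoretzky--Rogers lemma~\cite{DR}, which we
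need in the following form.

\begin{lemma}
\label{th:DR}
Let $K\subseteq\R^d$ be a convex body. After a linear change of
coordinates, $K\subseteq B$ and for each $j\le\lceil d/2\rceil$ there
is a point $u_j=(u_{j1},\ldots,u_{jd})\in K$ with $u_{jj}\ge1/\sqrt2$.
\end{lemma}

\begin{proof}
Make $B$ the ellipsoid of least volume containing $\conv(K\cup-K)$. By
John's theorem~\cite{AGM}, there are unit vectors~$v_i$ in this set
and weights $\lambda_i>0$ such that $\sum_i\lambda_iv_iv_i^T$ is the
identity. In particular, $\sum_i\lambda_i=d$. The~$v_i$ are extreme
points, so after changing signs they lie in~$K$.

We choose an orthonormal basis inductively. Let $Q$ be the orthogonal
projector onto the orthogonal complement of $e_1,\ldots,e_{j-1}$.
Since $\sum_i\lambda_i\|Qv_i\|^2=d-j+1$, some~$v_i$ has
$\|Qv_i\|^2\ge(d-j+1)/d$. Put $u_j=v_i$ and $e_j=Qv_i/\|Qv_i\|$. Then
$\langle u_j,e_j\rangle=\|Qv_i\|\ge1/\sqrt2$ for $j\le\lceil d/2\rceil$.
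\end{proof}

Next we select groups on which the matrix $(u_{ji})$ is diagonally
dominant, by an averaging argument of a standard kind (cf.~\cite{BT}).

\begin{lemma}
\label{th:groups}
Let $r\le\sqrt d/80$ and let $u_j$ be as in Lemma~\ref{th:DR}. There
are $32r$ disjoint sets $G\subseteq[\lceil d/2\rceil]$ of size~$2r$,
each satisfying
\begin{equation}
\sum_{i\in G\setminus\{j\}}|u_{ji}|\le\tfrac15 \qquad\forall j\in G .
\label{eq:dominant}
\end{equation}
\end{lemma}

\begin{proof}
We choose the sets one by one. Together they take $64r^2\le d/100$
indices, so the number~$s$ of unused indices is always at least~$d/4$.
Let $H$ be a uniformly random set of $4r$ unused indices. Any $s$
coordinates of~$u_j$ have $\ell_1$-norm at most~$\sqrt s$. Therefore
\[
\mathbb{E}\sum_{j\in H}\;\sum_{i\in H\setminus\{j\}}|u_{ji}|
\le\Bigl(\frac{4r}{s}\Bigr)^2s\sqrt s
\le4r\cdot\frac{8r}{\sqrt d}\le\frac{4r}{10}.
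\]
Fix $H$ for which the double sum is at most $4r/10$. The inner sum is
then at most~$\frac15$ for at least $2r$ indices~$j$. Any $2r$ of them
form the next set~$G$.
\end{proof}

\begin{theorem}
\label{th:small}
Let $r\le\sqrt d/80$. Every convex body $K\subseteq\R^d$ with $0\in K$
is halved by $32r$ subspaces of codimension~$r$. Hence
$N(d,r,\eps)\le32rL$.
\end{theorem}

\begin{proof}
Use the coordinates from Lemma~\ref{th:DR}. For each set
$G=\{a_1,b_1,\ldots,a_r,b_r\}$ from Lemma~\ref{th:groups}, define a
surjection $P_G\colon\R^d\to\R^r$ by $(P_Gx)_k=x_{a_k}-x_{b_k}$. We
claim that
\begin{equation}
P_GK\supseteq\{\,y\in\R^r\mid\|y\|_1\le\tfrac12\,\}.
\label{eq:cross}
\end{equation}
Let $w\in\R^r$ with $\|w\|_\infty=|w_k|=1$. Put $j=a_k$ if $w_k=1$ and
$j=b_k$ if $w_k=-1$. By~\eqref{eq:dominant},
$\langle w,P_Gu_j\rangle\ge1/\sqrt2-\frac15>\frac12$. So the support
function of $P_GK$ is at least $\frac12\|\cdot\|_\infty$, which
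is~\eqref{eq:cross}.

Let $x\in K$. Since $\|x\|\le1$, one of the $32r$ disjoint sets has
$\|x_G\|^2\le1/(32r)$. Then
$\|P_Gx\|_1\le\|x_G\|_1\le\sqrt{2r}\,\|x_G\|\le\frac14$.
By~\eqref{eq:cross}, $P_Gx=P_Gy$ for some $y\in\frac12K$. Thus the
kernels of the maps~$P_G$ halve~$K$. Now apply Lemma~\ref{th:halving}.
\end{proof}

\section{Large Codimension}
\label{sec:large}

We say that a subspace~$I$ {\em pins\/} a point $g$ of a set~$K$ if
$K\cap(g+I)=\{g\}$. We split vectors of~$\R^d$ as
$x=(x',x'')\in\R^r\times\R^{d-r}$ and put $\delta=1/(4\sqrt d)$. A
subspace~$I$ of codimension~$r$ is {\em flat\/} if
$\|x'\|\le\delta\|x''\|$ for all $x\in I$.

A {\em trap of size\/}~$m$ is a polytope $K=-K\subseteq\R^d$ with
points $g_1,\ldots,g_m\in K$ such that
\begin{enumerate}[label=(T\arabic*),leftmargin=7ex]
\item $\frac14B\subseteq K\subseteq2\sqrt d\,B$,
\item every subspace of codimension~$r$ pins~$g_j$ for all but at most $2d^2$ indices~$j$,
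\item every flat subspace pins all the points~$g_j$.
\end{enumerate}
By (T3), the points~$g_j$ lie on the boundary of~$K$.

In~\S\ref{sec:trap} we construct a trap of size exponential in~$r$.
In~\S\ref{sec:drift} we find a linear map whose powers make any given
subspace flat, with few exceptions. In~\S\ref{sec:objective} we use
these powers to turn one trap into many sublevel sets of one function,
so that each subspace is useful on only a few of them.

\subsection{A Random Trap}
\label{sec:trap}

Let $\gamma$ be the standard Gaussian measure on~$\R^r$. We recall
the following facts.
\begin{itemize}
\item \v{S}id\'ak's lemma~\cite{Sidak}: the $\gamma$-measure of an
intersection of finitely many slabs
$\{\,w\mid|\langle w,y_i\rangle|\le t\,\}$ is at least the product of
their measures.
\item The Blaschke--Santal\'o inequality~\cite{AGM}: a convex body
$Y=-Y\subseteq\R^r$ and its polar satisfy
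$\vol Y\cdot\vol Y^\circ\le(\vol B)^2\le(2\pi e/r)^r$.
\item A 1-Lipschitz function of a standard Gaussian vector exceeds its
mean by more than~$t$ with probability at most $e^{-t^2/2}$~\cite{DS}.
\item For a standard Gaussian $d\times n$ matrix with $n\ge d$, the
largest singular value has mean at most $\sqrt n+\sqrt d$ and the
smallest has mean at least $\sqrt n-\sqrt d$~\cite{DS}.
\end{itemize}
Combining the first two to bound a convex hull is an idea from the
study of polytopes with few vertices or facets~\cite{Gluskin,BP}.

\begin{lemma}
\label{th:measure}
Let finitely many vectors $y_i$ span~$\R^r$ and satisfy
$\|y_i\|\le r/50$. Let $q_i=\exp(-r^2/(5000\|y_i\|^2))$, with $q_i=0$
if $y_i=0$. If $\sum_iq_i\le r/2$, then $Y=\conv\{\pm y_i\}$ satisfies
$\gamma(2Y)\le e^{-r}$.
\end{lemma}

\begin{proof}
The set $Q=\frac r{50}Y^\circ$ is the intersection of the slabs
$|\langle w,y_i\rangle|\le r/50$. A standard normal variable exceeds~$t$
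in absolute value with probability at most $e^{-t^2/2}$, so the $i$th
slab has measure at least $1-q_i$. As $q_i\le e^{-1/2}$, we have
$1-q_i\ge e^{-2q_i}$. \v{S}id\'ak's lemma gives $\gamma(Q)\ge e^{-r}$.
The density of~$\gamma$ is at most $(2\pi)^{-r/2}$, so
\[
\gamma(2Y)\gamma(Q)\le(2\pi)^{-r}\Bigl(\frac r{25}\Bigr)^r
\vol Y\cdot\vol Y^\circ\le\Bigl(\frac e{25}\Bigr)^r .
\]
Hence $\gamma(2Y)\le(e^2/25)^r\le e^{-r}$.
\end{proof}

In the rest of~\S\ref{sec:trap} we assume $r\ge C\sqrt d$ for a large
absolute constant $C\ge500$. Since $r<d$, this implies $r>C^2$ and
$d\le r^2$. So we may assume that $r$ is as large as we wish. `With
high probability' means with probability tending to one as
$r\to\infty$, uniformly in~$d$.

Let $m=\lfloor\exp(10^{-5}r)\rfloor$, so that $m\ge4d$. Let
$g_1,\ldots,g_m$ be independent standard Gaussian vectors in~$\R^d$
and $K=\conv\{\pm g_1,\ldots,\pm g_m\}$. Random vertices and a net of
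directions were used for illumination by Nasz\'odi~\cite{Naszodi}.
Here we must handle all projections of rank~$r$, including those that
keep some vertices unusually long, as in~\S\ref{sec:small}. (Long
projections of Gaussian vectors are also counted, for another purpose,
in~\cite{HT}.)

Let $\mathcal P$ be the set of $r\times d$ matrices with orthonormal
rows. For $P\in\mathcal P$ and $H\subseteq[m]$ let
\[
Y(P,H)=\conv\bigl(\{\,\pm Pg_i\mid i\in[m]\setminus H\,\}\cup
\{\,\pm\sqrt r\,e_k\mid k\in[r]\,\}\bigr).
\]
The added multiples of the standard basis ensure that $B\subseteq Y(P,H)$.

\begin{lemma}
\label{th:good}
With high probability, (T1) holds and $\gamma(2Y(P,H))\le e^{-r}$ for
all $P\in\mathcal P$ and all $H\subseteq[m]$.
\end{lemma}

\begin{proof}
We have $\|g_i\|\le2\sqrt d$ for all~$i$, except with probability
$me^{-d/2}$. The matrix with columns $g_1,\ldots,g_{4d}$ has smallest
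singular value at least $\sqrt d/2$, except with probability
$e^{-d/8}$. In that case $\max_i|\langle w,g_i\rangle|\ge\frac14$ for
every unit vector~$w$. This gives (T1).

For $S\subseteq[m]$ with $|S|=d$, let $G_S$ be the matrix with
columns~$g_i$, $i\in S$. The function
$\max_{P\in\mathcal P}\|PG_S\|_F$ of~$G_S$ is 1-Lipschitz in the
Frobenius norm~$\|\cdot\|_F$. It is at most $\sqrt r\,\|G_S\|$, so its
mean is at most $2\sqrt{dr}$. Thus, except with probability
$m^de^{-dr/2}$,
\begin{equation}
\sum_{i\in S}\|Pg_i\|^2\le9dr
\qquad\text{for all $P\in\mathcal P$ and all $S$ with $|S|=d$.}
\label{eq:long}
\end{equation}

The three exceptional probabilities tend to zero. Assume that none of
the exceptions occurs, and fix~$P$. We apply Lemma~\ref{th:measure} to
the vectors $Pg_i$ and $\sqrt r\,e_k$, whose norms are at most
$2\sqrt d\le r/50$. Let $S$ index the $d$ longest vectors~$Pg_i$. By
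\eqref{eq:long} and $e^{-t}\le1/t$, their contribution to $\sum q_i$
is at most $45000\,d/r\le r/4$. Again by~\eqref{eq:long}, all the
other vectors have squared norm at most~$9r$. They contribute at most
$(m+r)e^{-r/45000}\le r/4$. So $\gamma(2Y(P,\emptyset))\le e^{-r}$,
and it remains to note that $Y(P,H)\subseteq Y(P,\emptyset)$.
\end{proof}

We say that an $r\times d$ matrix~$P$ {\em hides\/} an index~$j$ if
$Pg_j\in\conv\{\,\pm Pg_i\mid i\ne j\,\}$.

\begin{lemma}
\label{th:hide}
Let (T1) hold and let $P$ be an $r\times d$ matrix of rank~$r$.
\begin{itemize}
\item If $P$ does not hide~$j$, then $\ker P$ pins~$g_j$.
\item If $P$ hides more than $2d^2$ indices, then there is
$H\subseteq[m]$ with $|H|=d^2$ such that
\begin{equation}
Pg_j\in\conv\{\,\pm Pg_i\mid i\notin H\,\}\qquad\forall j\in H .
\label{eq:H}
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
If $j$ is not hidden, separation gives~$w$ with
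$\langle w,Pg_j\rangle>|\langle w,Pg_i\rangle|$ for all $i\ne j$. The
function $x\mapsto\langle w,Px\rangle$ is constant on $g_j+\ker P$ and
has $g_j$ as its only maximizer on~$K$. This proves the first claim.

For each pair~$\pm v$ of vertices of~$PK$, choose one index~$i$ with
$Pg_i=\pm v$. Let $U$ be the set of indices not chosen. If a chosen
index~$j$ is hidden, then the vertex $Pg_j$ equals $\pm Pg_i$ for some
$i\ne j$. This~$i$ is in~$U$, and different~$j$ give different~$i$. So
at most $2|U|$ indices are hidden. Thus $|U|>d^2$, and every
$H\subseteq U$ satisfies~\eqref{eq:H}.
\end{proof}

\begin{theorem}
\label{th:trap}
There is an absolute constant~$C$ such that for $r\ge C\sqrt d$ a trap
of size $\lfloor\exp(10^{-5}r)\rfloor$ exists.
\end{theorem}

\begin{proof}
For $P'\in\mathcal P$ and $H\subseteq[m]$, let $E(P',H)$ be the event
\[
\gamma(2Y(P',H))\le e^{-r}
\quad\text{and}\quad
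P'g_j\in2Y(P',H)\;\;\forall j\in H .
\]
The set $Y(P',H)$ depends only on the~$g_i$ with $i\notin H$. The
vectors $P'g_j$ with $j\in H$ are standard Gaussian, and independent
of this set and of each other. So $E(P',H)$ has probability at most
$e^{-r|H|}$.

Let $\mathcal P'\subseteq\mathcal P$ be a $\delta$-net in the operator
norm, of size at most $(9\sqrt d)^{rd}$. Let $P_0\in\mathcal P$ be the
map $x\mapsto x'$. Consider the events $E(P',H)$ with
$P'\in\mathcal P'$ and $|H|=d^2$, together with the events
$E(P_0,\{j\})$. Their total probability is at most
\[
(9\sqrt d)^{rd}(me^{-r})^{d^2}+me^{-r},
\]
which tends to zero. Fix $g_1,\ldots,g_m$ for which none of these
events occurs and the conclusion of Lemma~\ref{th:good} holds. In
particular, (T1) holds.

Suppose a matrix~$P$ and a set~$H$ satisfy~\eqref{eq:H}, and
$P'\in\mathcal P$ satisfies $\|P-P'\|\le\delta$. Then
$\|Pg_i-P'g_i\|\le\frac12$ for all~$i$, hence
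$P'g_j\in Y(P',H)+B\subseteq2Y(P',H)$ for all $j\in H$. So $E(P',H)$
occurs. We use this observation twice.

Every subspace of codimension~$r$ is the kernel of some
$P\in\mathcal P$, and $P$ is within~$\delta$ of the net. By the
observation, \eqref{eq:H} fails for every~$H$ of size~$d^2$. Now (T2)
follows from Lemma~\ref{th:hide}.

On a flat subspace the map $x\mapsto x''$ is injective, hence
bijective onto~$\R^{d-r}$. So the subspace is the kernel of a map
$Px=x'-Zx''$ with $\|P-P_0\|=\|Z\|\le\delta$. By the observation with
$H=\{j\}$, this~$P$ hides no index. This gives (T3).
\end{proof}

\subsection{Flattening Subspaces}
\label{sec:drift}

The following lemma combines powers of a diagonal matrix with a
Vandermonde matrix. It can be seen as a metric counterpart of the rank
extractors of Gabizon and Raz~\cite{GR}.

\begin{lemma}
\label{th:drift}
Let $d\ge16$. There is an invertible $d\times d$ matrix~$T$ with
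$\|T\|,\|T^{-1}\|\le2^{d^4}$ such that for every subspace~$I$ of
codimension~$r$, the subspace $T^\ell I$ is flat for all but at most
$d^2$ integers~$\ell$.
\end{lemma}

\begin{proof}
Put $k=d-r$, $\Lambda=d^{d^2}$, $\tau=\Lambda^3$ and
$D=\diag(\tau,\tau^2,\ldots,\tau^d)$.

We first show that for any $k$-dimensional subspace~$J$ and all but at
most~$d^2$ integers~$\ell$, there is $S\subseteq[d]$ with $|S|=k$ such
that
\begin{equation}
\|x_{[d]\setminus S}\|\le(d/\tau)\|x_S\|\qquad\forall x\in D^\ell J .
\label{eq:coord}
\end{equation}
Let the columns of a $d\times k$ matrix~$Z$ form a basis of~$J$. The
minor of $D^\ell Z$ with row set~$S$ has absolute value
$p_S(\ell)=\tau^{\ell\sigma(S)}|\det Z_S|$, where
$\sigma(S)=\sum_{i\in S}i$. As a function of real~$\ell$,
$\max_S\log_\tau p_S(\ell)$ is convex and piecewise affine. Its slopes
are among the $kr+1$ values of~$\sigma$, so it has at most~$kr$
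breakpoints. Thus it is affine on $[\ell-1,\ell+1]$ for all but at
most $2kr\le d^2$ integers~$\ell$.

For such an~$\ell$, let $S$ maximize $p_S(\ell)$. Then $S$ is also a
maximizer at $\ell-1$ and at $\ell+1$. Therefore
$p_{S'}(\ell)\le p_S(\ell)/\tau$ whenever $\sigma(S')\ne\sigma(S)$,
in particular when $S'$ arises from~$S$ by exchanging one element. By
Cramer's rule, on~$D^\ell J$ each coordinate outside~$S$ is a linear
combination of the coordinates in~$S$, with coefficients of absolute
value at most~$1/\tau$. This proves~\eqref{eq:coord}.

Let $W$ be the $k\times d$ matrix with entries $W_{ij}=j^{i-1}$. We
have $\|W\|\le d^d$. Every $k\times k$ submatrix of~$W$ has a non-zero
integer determinant, so its smallest singular value is at least
$\|W\|^{1-k}\ge1/\Lambda$. Define
\[
Rx=(\Lambda^{-2}x',\,Wx).
\]
Then $\|R\|\le\Lambda$. Solving first for~$x'$ and then for~$x''$
shows that $R$ is invertible with $\|R^{-1}\|\le\Lambda^5$. If $x$
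satisfies the inequality in~\eqref{eq:coord}, then
\[
\|Wx\|\ge(\Lambda^{-1}-d\Lambda^{-2})\|x_S\|\ge\|x\|/(4\Lambda),
\]
hence $\|\Lambda^{-2}x'\|\le(4/\Lambda)\|Wx\|\le\delta\|Wx\|$. So
\eqref{eq:coord} implies that $RD^\ell J$ is flat.

Put $T=RDR^{-1}$. Then $T^\ell I=RD^\ell J$ for $J=R^{-1}I$, and
$\|T\|,\|T^{-1}\|\le\Lambda^{3d+6}\le2^{d^4}$ because $d\ge16$.
\end{proof}

\subsection{The Objective Function}
\label{sec:objective}

\begin{theorem}
\label{th:objective}
Let $d\ge16$ and let $K$ be a trap of size~$m$. There is a convex
piecewise affine function~$f$ on $X=K$ with the following property.
Every set of fewer than $mL/(12d^8)$ subspaces of codimension~$r$ has
a strict local minimum that is not $\eps$-optimal.
\end{theorem}

\begin{proof}
Let $\nu$ be the norm with unit ball~$K$, let $T$ be as in
Lemma~\ref{th:drift}, and put $\kappa=8\sqrt d\,2^{d^4}$. By (T1),
$\nu(x)/\kappa\le\nu(Tx)\le\kappa\nu(x)$. So the norms
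$\nu_\ell(x)=(2\kappa)^\ell\nu(T^\ell x)$ satisfy
\begin{equation}
2\nu_\ell\le\nu_{\ell+1}\le2\kappa^2\nu_\ell .
\label{eq:nested}
\end{equation}
Put $t_\ell=(4\kappa^2)^{-\ell}$ and let $n$ be the number of integers
$\ell\ge0$ with $t_\ell>\eps$. Since $\log_2(4\kappa^2)\le3d^4$ and
$\log_2(1/\eps)\ge L/2$, we have $n\ge L/(6d^4)$. Define
\begin{equation}
f(x)=\max\Bigl\{0,\;\max_{0\le\ell<n}t_\ell\,(2\nu_\ell(x)-1)\Bigr\}.
\label{eq:f}
\end{equation}

Let $\nu_\ell(x)=1$, where $0\le\ell<n$. By~\eqref{eq:nested},
$x\in K$ and the terms in~\eqref{eq:f} with index $i<\ell$ are
non-positive. A term with $i>\ell$ is at most
$2t_i(2\kappa^2)^{i-\ell}\le t_\ell$. Hence $f(x)=t_\ell$. In
particular, $f=1$ on the boundary of~$K$, so $\max_Kf=1$. Also
$\min_Kf=f(0)=0$.

For $0\le\ell<n$ and $j\in[m]$, put
$x_{\ell j}=(2\kappa T)^{-\ell}g_j$. Then $\nu_\ell(x_{\ell j})=1$, so
$f(x_{\ell j})=t_\ell>\eps$. If $T^\ell I$ pins~$g_j$, then every
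non-zero $v\in I$ satisfies $\nu_\ell(x_{\ell j}+v)>1$, and therefore
$f(x_{\ell j}+v)>t_\ell$. That is,
$M(X\cap(x_{\ell j}+I),f)=\{x_{\ell j}\}$.

By Lemma~\ref{th:drift}, (T2) and (T3), for each~$I$ there are at most
$d^2\cdot2d^2$ pairs $(\ell,j)$ such that $T^\ell I$ does not
pin~$g_j$. If $|\I|<mL/(12d^8)$, then $2d^4|\I|<nm$. So some
$x_{\ell j}$ is a strict local minimum with respect to~$\I$.
\end{proof}

\begin{corollary}
\label{th:large}
There are absolute constants $c,C>0$ such that $N(d,r,\eps)\ge2^{cr}L$
whenever $r\ge C\sqrt d$.
\end{corollary}

\begin{proof}
Since $d\le r^2$, Theorems~\ref{th:trap} and~\ref{th:objective} give
$N(d,r,\eps)\ge\lfloor\exp(10^{-5}r)\rfloor L/(12r^{16})$. As $r>C^2$,
we can take $c=10^{-5}$ if $C$ is large enough.
\end{proof}

The factor~$L$ cannot be dropped for small~$r$ either. The polytope
$\{\,x\mid\|x\|_1\le\sqrt d\,\}$ with the point $g_1=\sqrt d\,e_1$ is
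a trap of size one, because a non-zero vector~$v$ from a flat subspace
has $\|g_1+v\|_1\ge\sqrt d-\|v'\|+\|v''\|>\sqrt d$. Hence
$N(d,r,\eps)\ge L/(12d^8)$ for all $d\ge16$, even when the blocks are
hyperplanes.

\subsection{Illumination Numbers}

The same threshold governs the numbers mentioned in the introduction.
By a theorem of Bezdek \cite[Theorem~3.1]{BK}, the $l$-dimensional
illumination number of a convex body~$K$ is the least number of sets
$v+I+\inter K$ that cover~$K$, where $v$ ranges over vectors and $I$
over $l$-dimensional subspaces.

\begin{corollary}
The largest $(d-r)$-dimensional illumination number of a convex body
in~$\R^d$ is at most $32r$ for $r\le\sqrt d/80$, and is
$2^{\Theta(r)}$ for $r\ge C\sqrt d+1$.
\end{corollary}

\begin{proof}
If $0\in\inter K$ and $\I$ halves~$K$, then the sets $I+\inter K$ with
$I\in\I$ cover~$K$. So the upper bounds follow from
Theorems~\ref{th:upper} and~\ref{th:small}. For the lower bound, let
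$K$ be the trap from Theorem~\ref{th:trap} for codimension $r-1$.
Given $v$ and~$I$, take a subspace of codimension $r-1$ containing
both. It pins no $g_j\in v+I+\inter K$. By (T2), at least $m/(2d^2)$
sets are needed.
\end{proof}

In particular, the cube is far from extremal when
$C\sqrt d+1\le r\le d/2$, contrary to \cite[Conjecture~3.2]{BK}.

\section{Least Absolute Deviations}
\label{sec:lad}

We now minimize $f(x)=\|Ax\|_1$ on~$\R^d$, where $A$ has
$m=\lceil5d/4\rceil$ rows. Local minima are defined as
in~\S\ref{sec:main} with $X=\R^d$. We assume that
\begin{equation}
\|Ax\|_1\ge\rho\sqrt m\,\|Ax\|>0\qquad\forall x\ne0 ,
\label{eq:kashin}
\end{equation}
so the origin is the only global minimum. There is an absolute
constant $\rho>0$ such that a matrix with independent uniform $\pm1$
entries satisfies~\eqref{eq:kashin} with probability tending to one as
$d\to\infty$~\cite{LPRTV}. The proof below rests on the null space
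condition familiar from $\ell_1$ decoding (cf.~\cite{CT}).

\begin{theorem}
\label{th:lad}
Let $A$ satisfy~\eqref{eq:kashin}, let $\alpha=\rho^2/128$, and let
$d$ be large enough in terms of~$\rho$. Let $\I$ consist of at most
$2^{\alpha d}$ subspaces of dimension at most~$\alpha d$. Then there
is $x\ne0$ such that every multiple of~$x$ is a strict local minimum
of~$f$.
\end{theorem}

\begin{proof}
Form $S\subseteq[m]$ by including each index independently with
probability~$\frac34$. Then $|S|<d$ with probability tending to one.
Let $v$ be in the range of~$A$ with $\|v\|_1=1$.
By~\eqref{eq:kashin}, $\|v\|^2\le1/(\rho^2m)$. By Hoeffding's
inequality, $\|v_S\|_1\le\frac58$ has probability at most
$\exp(-\rho^2m/32)$.

For each $I\in\I$, the $\ell_1$ unit sphere of $AI$ has a
$\frac18$-net of size at most $17^{\alpha d}$. Since
$34^{\alpha d}\exp(-\rho^2m/32)\to0$, we can fix~$S$ such that $|S|<d$
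and $\|v_S\|_1>\frac58$ for all points~$v$ of all the nets. Then
$\|v_S\|_1>\frac12\|v\|_1$ for all $I\in\I$ and all non-zero
$v\in AI$.

As $|S|<d$, there is $x\ne0$ with $(Ax)_S=0$. For non-zero
$u\in I\in\I$ and $v=Au$ we get
\[
f(x+u)\ge f(x)+\|v_S\|_1-\|v_{[m]\setminus S}\|_1>f(x).
\]
The same holds for every multiple of~$x$.
\end{proof}

\section{Linear Objective Function}
\label{sec:linear}

Both lower bounds use piecewise affine objectives, so the problems can
be written as linear programs with extra variables. In~\cite{WP} the
extra variable is added to every block. We need to allow arbitrary
subspaces of the larger space.

\begin{lemma}
\label{th:lift}
Let $\bar X\subseteq X\times\R^q$ and $\bar f\colon\bar X\to\R$.
Suppose that for each $x\in X$, the minimum of $\bar f(x,z)$ subject
to $(x,z)\in\bar X$ equals $f(x)$ and is attained at a unique
point~$\bar x$. Let $J$ be a subspace of $\R^d\times\R^q$ whose
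projection to~$\R^d$ lies in~$I$. If $M(X\cap(x+I),f)=\{x\}$, then
$M(\bar X\cap(\bar x+J),\bar f)=\{\bar x\}$.
\end{lemma}

\begin{proof}
Let $(y,z)\in\bar X\cap(\bar x+J)$. Then $y\in X\cap(x+I)$, so
$\bar f(y,z)\ge f(y)\ge f(x)=\bar f(\bar x)$. Equality throughout
forces $y=x$ and then $(y,z)=\bar x$.
\end{proof}

For the problem from Theorem~\ref{th:objective}, take the polytope
$\bar X=\{\,(x,t)\mid x\in X,\ f(x)\le t\le1\,\}$ and $\bar f(x,t)=t$.
The objective again ranges over $[0,1]$. A subspace of codimension
$r+1$ in $\R^{d+1}$ projects into a subspace of codimension~$r$
in~$\R^d$. So Corollary~\ref{th:large} holds for linear programs, after
adjusting $c$ and~$C$.

Likewise, Theorem~\ref{th:lad} carries over to minimizing $\sum_iz_i$
subject to $-z\le Ax\le z$. For a random sign matrix~$A$, this program
has $O(d)$ variables and constraints and all its coefficients lie in
$\{-1,0,1\}$. With probability tending to one, every set of at most
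$2^{\alpha d}$ subspaces of dimension at most $\alpha d$ leaves it
with interior local minima of arbitrarily large value.

\begin{thebibliography}{99}

\bibitem{AGM}
S.~Artstein-Avidan, A.~Giannopoulos, and V.~D. Milman.
{\em Asymptotic Geometric Analysis, Part~I}. AMS, 2015.

\bibitem{BP}
K.~Ball and A.~Pajor. Convex bodies with few faces.
{\em Proc. Amer. Math. Soc.}, 110, 1990.

\bibitem{BK}
K.~Bezdek and M.~A. Khan. The geometry of homothetic covering and
illumination. arXiv:1602.06040, 2016.

\bibitem{BT}
J.~Bourgain and L.~Tzafriri. Invertibility of `large' submatrices with
applications to the geometry of Banach spaces and harmonic analysis.
{\em Israel J. Math.}, 57, 1987.

\bibitem{CT}
E.~J. Cand\`es and T.~Tao. Decoding by linear programming.
{\em IEEE Trans. Inform. Theory}, 51, 2005.

\bibitem{DS}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random
matrices and Banach spaces. In {\em Handbook of the Geometry of Banach
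Spaces}, volume~1. North-Holland, 2001.

\bibitem{DW}
T.~Dlask and T.~Werner. A class of linear programs solvable by
coordinate-wise minimization. arXiv:2001.10467, 2020.

\bibitem{DR}
A.~Dvoretzky and C.~A. Rogers. Absolute and unconditional convergence
in normed linear spaces. {\em Proc. Nat. Acad. Sci. USA}, 36, 1950.

\bibitem{GR}
A.~Gabizon and R.~Raz. Deterministic extractors for affine sources
over large fields. {\em Combinatorica}, 28, 2008.

\bibitem{Gluskin}
E.~D. Gluskin. Extremal properties of orthogonal parallelepipeds and
their applications to the geometry of Banach spaces.
{\em Math. USSR Sbornik}, 64, 1989.

\bibitem{Gorodzha}
Y.~Gorodzha. Fractional illumination and the optimal exponential rate
in Hadwiger's covering conjecture. arXiv:2609.23913, 2026.

\bibitem{HT}
H.~Huang and K.~Tikhomirov. Cotype of random polytopes.
arXiv:2603.04749, 2026.

\bibitem{LPRTV}
A.~E. Litvak, A.~Pajor, M.~Rudelson, N.~Tomczak-Jaegermann, and
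R.~Vershynin. Euclidean embeddings in spaces of finite volume ratio
via random matrices. {\em J. Reine Angew. Math.}, 589, 2005.

\bibitem{Naszodi}
M.~Nasz\'odi. A spiky ball. {\em Mathematika}, 62, 2016.
arXiv:1510.00782.

\bibitem{RZ}
C.~A. Rogers and C.~Zong. Covering convex bodies by translates of
convex bodies. {\em Mathematika}, 44, 1997.

\bibitem{Sidak}
Z.~\v{S}id\'ak. Rectangular confidence regions for the means of
multivariate normal distributions. {\em J. Amer. Statist. Assoc.}, 62,
1967.

\bibitem{Tseng}
P.~Tseng. Convergence of a block coordinate descent method for
nondifferentiable minimization. {\em J. Optim. Theory Appl.}, 109, 2001.

\bibitem{VW}
V.~Vor\'a\v{c}ek and T.~Werner. Convergence of some convex message
passing algorithms to a fixed point. In {\em ICML}, 2024.
arXiv:2403.07004.

\bibitem{WP}
T.~Werner and D.~Pr\r{u}\v{s}a. Relative interior rule in
block-coordinate minimization. arXiv:1910.09488, 2019.

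\bibitem{WPD}
T.~Werner, D.~Pr\r{u}\v{s}a, and T.~Dlask. Relative interior rule in
block-coordinate descent. In {\em CVPR}, 2020.

\end{thebibliography}

\end{document}
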